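\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{propo}{Proposition}
\newtheorem{theo}{Theorem}
\newcommand{\bv}{\bar v}
\newcommand{\bg}{\bar\gamma}
\newcommand{\bR}{\bar R}
\newcommand{\SO}{\mathrm{SO}(3)}

\begin{document}
\title{\LARGE\bf A Short Proof of Almost Global Stability\\ for Two Velocity-aided Attitude Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, elementary proof is given that the two velocity-aided attitude observers of Hua, Martin and Hamel are almost globally asymptotically stable and locally exponentially stable. The assumptions are the original ones: exact measurements, a non-vertical magnetic field, positive gains and, for the first observer, one inequality between the gains. For both observers the gravity direction error obeys a spherical pendulum equation, and it can tend to the inverted position only by moving in a vertical plane. No stable manifold theorem and no linearization at an undesired equilibrium are needed. A separate argument then removes the gain inequality.
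\end{abstract}

\section{Introduction}

An accelerometer does not indicate the vertical on an accelerating vehicle. One remedy is to combine the inertial and magnetic measurements with a measurement of the linear velocity in the body-fixed frame. For these sensors, Bonnabel, Martin and Rouchon \cite{BMR} constructed a family of locally convergent invariant observers. Hua, Martin and Hamel \cite{HMH} singled out two members of the family that converge almost globally and whose roll and pitch estimates do not involve the magnetometer. A journal version is \cite{HMH16}; the comparisons below refer to \cite{HMH}.

The analysis in \cite{HMH} treats the gravity direction with three Lyapunov functions, a case distinction on the gains and an extended Barbalat lemma. It treats the heading with a fourth function, an exponential rate for the gravity direction and Barbalat's lemma. The undesired equilibria are then linearized. The last step, from these linearizations to almost global convergence, rests implicitly on the stable manifold theorem.

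The later simplifications known to us change the observer. Martin et al.\ \cite{MSHH} obtain global exponential convergence by letting the estimated directions leave the unit sphere. Benallegue et al.\ \cite{BBC,BBCC} drop one correction term and analyze the resulting gravity direction observer with a single Lyapunov function. Observers with additional states are also studied in \cite{BBCC}.

This paper keeps the two observers of \cite{HMH} and proves Theorems 1 and 2 of that paper together. Both gravity direction errors satisfy a pendulum equation, and only the damping coefficients differ. After one application of LaSalle's principle, the global analysis comes down to three scalar differential equations. Almost global convergence is proved first, and instability of the undesired equilibria follows from it. The proof also gives an explicit condition on the initial data under which roll and pitch converge.

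Several ingredients are borrowed. The invariant errors, the decoupling argument, the energy for Observer 2 and the linearization at the desired equilibrium come from \cite{HMH}. Our function for Observer 1 differs by one weight from those of \cite{HMH,BBCC}. For a pendulum with constant damping, Lee, Leok and McClamroch \cite{LLM} observed that trajectories in the stable manifold of the inverted position follow great circles. We prove this directly, for variable damping of either sign. The comparison of two headings, followed by Fubini's theorem, is the argument that Bouazza, Berkane and Hamel \cite{BBH} apply to the gravity direction of another observer.

\section{Preliminary Material}

\subsection{Notation and Standard Facts}

\noindent$\bullet$ The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, with $e_3$ along gravity. We write $u_i=u\cdot e_i$ and $u_\times w=u\times w$.

\noindent$\bullet$ Null sets in $\mathbb R^3\times\SO$ refer to the product of Lebesgue and Haar measures. An equilibrium is \emph{almost globally asymptotically stable} if it is stable and attracts all initial conditions outside a null set.

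\noindent$\bullet$ We use two facts about smooth autonomous systems \cite[Ch.~4]{Khalil}. If $V$ is $C^1$ and $\dot V\le0$ on a compact, forward invariant set, then every solution in that set approaches the largest invariant subset on which $\dot V=0$ (LaSalle's principle). An equilibrium with Hurwitz linearization is locally exponentially stable.

\subsection{System Equations and Measurements}

The body-frame velocity $v\in\mathbb R^3$ and the attitude $R\in\SO$ satisfy, for all $t\ge0$,
\begin{equation}\label{sys}
\dot v=v\times\omega+a_{\mathcal B}+gR^Te_3,\qquad \dot R=R\omega_\times,
\end{equation}
with $g>0$. The sensors give $v$, the angular velocity $\omega$, the specific acceleration $a_{\mathcal B}$ and $m_{\mathcal B}=R^Tm$, where $m$ is the constant inertial magnetic field. We assume throughout that $m\times e_3\ne0$, so that
\[
m=\rho n+m_3e_3,\qquad \rho>0,\quad |n|=1,\quad n\perp e_3 .
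\]

\section{Observer Analysis}\label{sec:main}

\subsection{Invariant Observers and Their Errors}

Let $\alpha,\beta,k,\ell$ be positive gains, called $k_1^v,k_2^v,k_1^r,k_2^r$ in \cite{HMH}. With $\tilde v=v-\hat v$ and $\hat\gamma=\hat R^Te_3$, the observers are
\begin{equation}\label{obs}
\left\{\begin{aligned}
\dot{\hat v}&=\hat v\times\omega+a_{\mathcal B}+g\hat\gamma+\sigma_v,\\
\dot{\hat R}&=\hat R(\omega+\sigma_R)_\times,\\
\sigma_v&=\alpha\tilde v-\beta\hat\gamma\times(\hat\gamma\times\tilde v)
 -\varepsilon k\,\tilde v\times(\tilde v\times\hat\gamma),\\
\sigma_R&=k\,\tilde v\times\hat\gamma
 +\ell\big((m_{\mathcal B}\times\hat R^Tm)\cdot\hat\gamma\big)\hat\gamma .
\end{aligned}\right.
\end{equation}
\emph{Observer 1} is the case $\varepsilon=0$ and \emph{Observer 2} is the case $\varepsilon=1$. In this section we assume, as in \cite{HMH} and for Observer 1 only, that
\begin{equation}\label{gain}
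\mu\triangleq\alpha\beta-gk\ge0 .
\end{equation}

The errors are $\bv=R\tilde v$ and $\bR=R\hat R^T$. We describe $\bR$ by the orthonormal pair
\[
\bg=\bR e_3\ \text{(gravity direction)},\qquad x=\bR n\ \text{(heading)},
\]
which determines it. We split $\bv=p+s\bg$ with $p\perp\bg$, and put $\kappa=\ell\rho$.

\begin{lem}
The errors satisfy the autonomous system
\begin{align}
\dot{\bv}&=g(e_3-\bg)-\alpha\bv-\beta p+\varepsilon k\,(sp-|p|^2\bg),\label{ev}\\
\dot{\bg}&=kp,\label{eg}\\
\dot x&=\kappa\big(m-(m\cdot x)x\big)-(k\,p\cdot x+\kappa\,m\cdot\bg)\bg .\label{ex}
\end{align}
\end{lem}
\begin{proof}
Equations \eqref{sys} and \eqref{obs} give $\dot{\bv}=g(e_3-\bg)-R\sigma_v$ and $\dot{\bR}=-(R\sigma_R)_\times\bR$. Rotations preserve cross products and $\bR m=\rho x+m_3\bg$, so
\begin{align*}
R\sigma_v&=\alpha\bv+\beta p-\varepsilon k\,(sp-|p|^2\bg),\\
R\sigma_R&=k\,p\times\bg+\kappa\big(m\cdot(x\times\bg)\big)\bg .
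\end{align*}
This yields \eqref{ev}, \eqref{eg} and
\[
\dot x=-k(p\cdot x)\bg+\kappa\big(m\cdot(x\times\bg)\big)\,x\times\bg .
\]
Expanding $m$ in the orthonormal basis $x,\bg,x\times\bg$ gives \eqref{ex}.
\end{proof}

\subsection{Reduction to a Spherical Pendulum}

Equations \eqref{ev}--\eqref{eg} do not contain $x$, so we study them first.

\begin{lem}
The gravity direction error satisfies
\begin{equation}\label{pend}
\ddot{\bg}+D\dot{\bg}+N\bg=gk\,e_3,
\end{equation}
where $D=\alpha+\beta+(1-\varepsilon)ks$ and $N=gk\bg_3+|\dot{\bg}|^2$.
\end{lem}
\begin{proof}
We have $\ddot{\bg}=k\dot p=k(\dot{\bv}-s\dot{\bg}-\dot s\bg)$. By \eqref{ev}--\eqref{eg}, this is $gke_3-D\dot{\bg}$ plus a multiple of $\bg$. The identity $\bg\cdot\ddot{\bg}=-|\dot{\bg}|^2$ determines the multiple.
\end{proof}

\begin{propo}\label{p:conv}
Every solution of \eqref{ev}--\eqref{eg} exists for all $t\ge0$, and $(\bv,\bg)$ tends to $(0,e_3)$ or to $(\frac{2g}{\alpha}e_3,-e_3)$.
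\end{propo}
\begin{proof}
By \eqref{ev}, $\bv\cdot\dot{\bv}\le2g|\bv|-\alpha|\bv|^2$. Hence each solution stays in a compact, forward invariant set $\{|\bv|\le r\}$.

For Observer 2, the scalar product of \eqref{pend} with $\dot{\bg}$ gives
\[
\frac{d}{dt}\Big(\tfrac12|\dot{\bg}|^2-gk\bg_3\Big)=-(\alpha+\beta)k^2|p|^2 .
\]
For Observer 1, put $w=g(e_3-\bg)-\alpha\bv$. Then $\dot w=-\alpha w+\mu p$ and $\frac gk\dot{\bg}_3=w\cdot p+\alpha|p|^2$, so
\begin{multline*}
\frac{d}{dt}\Big(\tfrac12|w|^2-(\mu+2\alpha^2)\tfrac gk\bg_3\Big)\\
=-\alpha|w+\alpha p|^2-\alpha(\mu+\alpha^2)|p|^2 .
\end{multline*}
In both cases the derivative is nonpositive and can vanish only where $p=0$. Along a solution with $p\equiv0$, equation \eqref{pend} reads $N\bg=gke_3$, so $\bg=\pm e_3$. LaSalle's principle and the continuity of $\bg$ give
\begin{equation}\label{lim}
p\to0,\qquad \bg\to\bg_\infty\in\{e_3,-e_3\}.
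\end{equation}
Now \eqref{ev} reads $\dot{\bv}=-\alpha\bv+g(e_3-\bg_\infty)+o(1)$, and therefore $\bv\to\frac g\alpha(e_3-\bg_\infty)$.
\end{proof}

\begin{propo}\label{p:plane}
If $\bg\to-e_3$, then $e_3$, $\bg(0)$ and $\bv(0)$ are linearly dependent.
\end{propo}
\begin{proof}
By \eqref{lim}, $N\to-gk$, so $N\le0$ on some interval $[T,\infty)$. Choose a unit vector $u$ orthogonal to $e_3$ and to $\dot{\bg}(T)$. By \eqref{pend}, the function $y=u\cdot\bg$ satisfies
\begin{equation}\label{lin}
\ddot y+D\dot y+Ny=0,\qquad \dot y(T)=0,\qquad y\to0 .
\end{equation}
For $t\ge T$,
\[
\frac{d}{dt}\Big(e^{\int_T^tD}\,y\dot y\Big)=e^{\int_T^tD}\,(\dot y^2-Ny^2)\ge0 ,
\]
so $y\dot y\ge0$. Thus $y^2$ is nondecreasing on $[T,\infty)$ and tends to zero, which forces $y(T)=0$. By uniqueness for the linear equation \eqref{lin}, $y$ vanishes on all of $[0,\infty)$. Hence $u$ is orthogonal to $e_3$, $\bg(0)$ and $p(0)$, and so to $\bv(0)$.
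\end{proof}

\smallskip
\noindent\textbf{Remark:} In body-frame terms, the estimates of velocity and gravity direction converge whenever $R^Te_3$, $\hat\gamma$ and $\tilde v$ are linearly independent at $t=0$.

\subsection{Stability Analysis for Both Observers}

It remains to follow the heading on the unit circle orthogonal to $\bg$.

\begin{propo}\label{p:head}
Along every solution, $x\to n$ or $x\to-n$. For given $(\bv(0),\bg(0))$, at most one value of $x(0)$ leads to $-n$.
\end{propo}
\begin{proof}
By \eqref{lim} and $x\perp\bg$, both $n\cdot\bg$ and $e_3\cdot x$ tend to zero. So \eqref{ex} gives, for $f=n\cdot x$,
\[
\dot f=\kappa\rho\,(1-f^2)+o(1).
\]
Fix $c\in(0,1)$. After some time, $\dot f$ exceeds a positive constant whenever $|f|\le c$. Thus $f$ eventually stays outside $[-c,c]$. Since $c$ is arbitrary and $f$ is continuous, $f\to1$ or $f\to-1$.

Let $x$ and $x'$ solve \eqref{ex} with the same $(\bv,\bg)$. Both are orthogonal to $\bg$, so $\Delta=1-x\cdot x'$ satisfies
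\[
\dot\Delta=-\kappa\,\big(m\cdot(x+x')\big)\,\Delta .
\]
If both tend to $-n$, the coefficient of $\Delta$ tends to $2\kappa\rho>0$. As $\Delta$ is bounded, $\Delta(0)=0$, that is, $x(0)=x'(0)$.
\end{proof}

\begin{theo}\label{t:main} (\cite[Theorems 1 and 2]{HMH})
Consider System \eqref{sys} with $m\times e_3\ne0$ and either observer \eqref{obs} with positive gains. For Observer 1, assume \eqref{gain}. Then:
\begin{enumerate}
\item The dynamics of $(\bv,\bR)$ have exactly four equilibria, which are therefore isolated. One of them is $(0,I)$.
\item The point $(0,I)$ is almost globally asymptotically stable and locally exponentially stable, and the three others are unstable. In particular, $\hat v-v\to0$ and $\hat R-R\to0$ for almost every $(\hat v(0),\hat R(0))$.
\item The evolution of $(\hat v,\hat R^Te_3)$ does not depend on $m_{\mathcal B}$.
\end{enumerate}
\end{theo}
\begin{proof}
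1) The four points
\[
\bg=\pm e_3,\qquad x=\pm n,\qquad \bv=\tfrac g\alpha(e_3-\bg)
\]
are equilibria of \eqref{ev}--\eqref{ex}, and two plus signs give $(0,I)$. By Propositions \ref{p:conv} and \ref{p:head}, every solution tends to one of them, so there are no others.

2) A solution that does not tend to $(0,I)$ has $\bg\to-e_3$ or $x\to-n$. Each condition defines a Borel set of initial data, since the flow is continuous. By Proposition \ref{p:plane}, the first set confines $\bv(0)$ to a plane for each $\bg(0)\ne\pm e_3$. By Proposition \ref{p:head}, the second contains at most one $x(0)$ for each $(\bv(0),\bg(0))$. Under Haar measure, $\bg$ is uniform on the sphere and, given $\bg$, the vector $x$ is uniform on a circle. So both sets are null by Fubini's theorem.

Every neighborhood of another equilibrium therefore contains a point attracted to $(0,I)$, which proves instability. The claim about the estimates follows because $(\hat v,\hat R)\mapsto(\bv,\bR)$ is, at each time, a measure-preserving isometry sending $(v,R)$ to $(0,I)$.

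Near $(0,I)$, take as coordinates $\bv$, $\bg_1$, $\bg_2$ and $\psi=(e_3\times n)\cdot x$. The linearization of \eqref{ev}--\eqref{ex} is
\begin{gather*}
\dot{\bv}_i=-(\alpha+\beta)\bv_i-g\bg_i,\qquad \dot{\bg}_i=k\bv_i\qquad(i=1,2),\\
\dot{\bv}_3=-\alpha\bv_3,\qquad
\dot\psi=-\kappa\rho\,\psi-\kappa m_3\,(e_3\times n)\cdot\bg .
\end{gather*}
It is block triangular, and its characteristic polynomial
\[
\big(\lambda^2+(\alpha+\beta)\lambda+gk\big)^2(\lambda+\alpha)(\lambda+\kappa\rho)
\]
is Hurwitz. Hence $(0,I)$ is locally exponentially stable.

3) The magnetic term of $\sigma_R$ is parallel to $\hat\gamma$, so
\[
\dot{\hat\gamma}=\hat\gamma\times(\omega+\sigma_R)=\hat\gamma\times(\omega+k\,\tilde v\times\hat\gamma).
\]
With the equation for $\hat v$, this is a closed system in which $m_{\mathcal B}$ does not appear.
\end{proof}

\section{Removing the Gain Condition}

The proof of the theorems of \cite{HMH} is now complete. This section is a supplement. Observer 2 was introduced in \cite{HMH} because \eqref{gain} restricts the poles of Observer 1. The restriction turns out to be unnecessary.

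\begin{theo}
Theorem \ref{t:main} holds without assumption \eqref{gain}.
\end{theo}
\begin{proof}
Section \ref{sec:main} used \eqref{gain} only to obtain \eqref{lim}. It suffices to prove \eqref{lim} for Observer 1 when $\nu=gk-\alpha\beta>0$. The bounded vector $z=k\bv+\beta\bg$ satisfies
\[
\dot z=gke_3-\alpha z-\nu\bg,\qquad \dot{\bg}=z-(z\cdot\bg)\bg .
\]
With a subscript $h$ for the part orthogonal to $e_3$,
\[
\dot z_h=-\alpha z_h-\nu\bg_h,\qquad
\dot{\bg}_3=z_3|\bg_h|^2-\bg_3\,z_h\cdot\bg_h .
\]
Since $\dot z_3\ge\alpha(\beta-z_3)$, eventually $z_3\ge\beta/2$. From then on $\dot{\bg}_3>0$ whenever $\bg_3=0$, so $\bg_3$ is eventually positive or eventually negative.

If it is positive, $W=\frac12|z_h|^2-\nu\ln\bg_3$ satisfies
\[
\dot W=-\alpha|z_h|^2-\nu z_3|\bg_h|^2/\bg_3 .
\]
If it is negative, then $\dot z_3\ge gk-\alpha z_3$, so eventually $z_3\ge\beta/2+\nu/\alpha$. In this case $W=\frac12|z_h|^2-\nu\bg_3$ satisfies
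\begin{align*}
\dot W&=-\alpha|z_h|^2-\nu(1-\bg_3)\,z_h\cdot\bg_h-\nu z_3|\bg_h|^2\\
&\le-\nu\,(z_3-\nu/\alpha)\,|\bg_h|^2 ,
\end{align*}
because $2\nu|z_h||\bg_h|\le\alpha|z_h|^2+\frac{\nu^2}{\alpha}|\bg_h|^2$.

In both cases $W\ge0$ and $\dot W\le-\frac12\nu\beta|\bg_h|^2$ for large $t$. Thus $|\bg_h|^2$ is integrable. Its derivative is bounded, so $\bg_h\to0$, and then $z_h\to0$. Hence $\bg\to\pm e_3$ and $kp=z-(z\cdot\bg)\bg\to0$, which is \eqref{lim}.
\end{proof}

\section{Conclusion}

One pendulum equation governs the gravity direction error of both observers of \cite{HMH}. With exact measurements and a non-vertical magnetic field, the estimates can fail to converge only if this pendulum starts in a vertical plane or if the initial heading takes one exceptional value. These two facts give almost global convergence and the instability of the undesired equilibria, and they hold for all positive gains.

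\end{document}
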